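# One Exam Is Enough: Cross-Space Teaching of Least-Squares Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-space machine teaching, a teacher guides a gradient descent learner whose features are an unknown linear image of its own, and observes the learner only through prediction queries. We ask how many queries are needed if the number of teaching samples may not grow with the accuracy. Identifying the learner in dimension $d$ takes about $d^2/2$ queries. We show that a least-squares learner with known initialization needs **exactly one**, together with polynomially many teaching samples. The samples make the learner solve a linear system in its own unknown Gram matrix up to a scalar, and the query reads that scalar. If the initialization is unknown and the samples are short, exactly $d$ queries are needed, as for a known feature map. If the samples may be long, three queries suffice in every dimension. These teachers use large labels, which is unavoidable with one query. With bounded labels, $O(d)$ queries teach the target exactly. In contrast, hinge-loss and absolute-loss learners need $\Theta(d^2)$ queries.

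## 1 Introduction

Iterative machine teaching (Liu et al., 2017) studies how to choose samples so that a gradient descent learner reaches a target quickly. Liu et al. (2018) introduced a cross-space version. The learner perceives a sample $x$ as $\mathcal Gx$ for an unknown linear map $\mathcal G$, and the teacher can inspect it only by giving exams. When $\mathcal G$ is unitary, their teacher gives a single "background exam" of $d$ queries and simulates the learner from then on. For other maps it repeats the exam in every iteration, and reaches accuracy $\epsilon$ after $O(\log\frac1\epsilon)$ iterations.

How much of this examining does the unknown feature map really force? A teacher who knows the learner can finish in a number of steps that does not depend on $\epsilon$. We ask for the fewest queries that restore this ability.

The difficulty is that a sample $x$ moves the learner along $Ax$, where $A=\eta\,\mathcal G^\top\mathcal G$ and $\eta$ is the learning rate. To move it by a prescribed vector $b$, the teacher seems to need $A^{-1}b$. This vector has $d$ unknown coordinates, and the direct way to find it is to measure all of $A$.

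We show that the teacher does not have to learn $A^{-1}b$. The state of a least-squares learner is a polynomial in $A$, and so is $\det(A)A^{-1}b$. We construct one list of samples, of polynomial length, that moves *every* learner by approximately $p(A)b$ for a positive scalar $p(A)$. The approximation can be made arbitrarily good without lengthening the list. All learners therefore travel in the right direction, whatever their feature maps, and one query tells the teacher how far. It follows that the background exam alone suffices for every feature map.

## 2 Related Work

Liu et al. (2017) prove exponential convergence for an omniscient teacher, and Liu et al. (2021) obtain it by synthesizing labels. Lessard et al. (2019) study minimum-time teaching, and Zhang et al. (2022) teach with a single sample. These guarantees assume a known learner. Dasgupta et al. (2019) show that interaction is essential for teaching a black-box learner with an unknown hypothesis class. The closest work is Liu et al. (2018), whose model we use. In that model, the best previous way we know to finish in boundedly many steps is to identify $A$, using $\Theta(d^2)$ queries.

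Solving $Au=b$ by queries has been studied with matrix-vector products (Braverman et al., 2020; Dereziński et al., 2026). Over finite fields, Childs et al. (2021) prove that $\Omega(d^2)$ scalar bilinear queries are needed. Our Theorem 5 is a bound of that kind, included for contrast. Our upper bounds escape it because the learner evaluates most of the bilinear forms without reporting them.

Chatziafratis et al. (2019) encode computations in online gradient descent, and explain why their reductions fail for quadratic losses, whose updates are affine in the state. We exploit the nonlinear dependence on $A$. We borrow register programs from Ben-Or and Cleve (1992), and the use of limits to strengthen a weak algebraic model from border complexity (Bini, 1980; Bringmann et al., 2018). Our determinant program adapts those of Berkowitz (1984) and Chistov (1985). Our exact teacher adapts Wiedemann (1986).

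## 3 Cross-Space Teaching with Few Queries

Throughout, $d\ge5$.

**Learner.** The learner has a parameter $w$ and takes one gradient step on $\ell(\langle w,\mathcal Gx\rangle,y)$ for each teaching sample $(x,y)$. Its predictions are determined by $v=\mathcal G^\top w\in\mathbb R^d$, which evolves as
$$v\leftarrow v-\ell'(\langle v,x\rangle,y)\,Ax,\qquad A=\eta\,\mathcal G^\top\mathcal G .$$
For the least square regression (LSR) learner, $\ell'(z,y)=z-y$.

**Representation.** The teacher knows only that $A$ lies in
$$\mathcal S=\{A=A^\top:\alpha I\preceq A\preceq\beta I\},\qquad 0<\alpha<\beta .$$
We put $\kappa=\beta/\alpha$.

**Teacher.** The teacher is deterministic and knows the loss and the target $v^*$. It knows that the initial state $v^0$ lies in $\bar v+\{e\in E:\|e\|\le B\}$, where $B>0$ and $E$ is a subspace of dimension $k$. The case $k=d$ is an unknown initialization. The case $k=0$ is a known one, such as $w=0$, and there we assume $\bar v\ne v^*$.

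**Interaction.** Teaching is synthesis-based: the teacher may use any $x$ with $\|x\|\le R$ and any real label ($\pm1$ for the hinge loss). A query $q$ returns $\langle v,q\rangle$ and leaves the learner unchanged. We count every answer, even when a query is reused. An *exam* is a group of consecutive queries. A *curriculum* is a fixed list of teaching samples.

## 4 The One-Exam Teaching Algorithm

### 4.1 Installing a Displacement

A curriculum acts on an LSR learner by a map $v\mapsto M(A)v+\tilde g(A)$. We say that a continuous function $g:\mathcal S\to\mathbb R^d$ has **cost** at most $T$ if there is a sequence of curricula, each with at most $T$ samples, along which
$$\max\|x\|\to0,\qquad M\to I,\qquad \tilde g\to g .$$
Here and below, limits of functions of $A$ are uniform on $\mathcal S$. To *install* $g$ is to run one of these curricula. Given a bound on $\|v\|$, this adds $g(A)$ to the state with any prescribed accuracy, although the teacher does not know $g(A)$.

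The following is our main technical result.

**Key Proposition.** *For every $d\ge3$ there is a continuous positive function $p$ on positive definite matrices such that, for every $b\in\mathbb R^d$, both $p(A)b$ and $p(A)^2b$ have cost $O(d^{14})$. The implied constant is absolute.*

### 4.2 General Algorithm

If $k=0$, first enlarge $E$ to an arbitrary line.

> **Algorithm 1: The one-exam teacher**
> 1. Choose a unit vector $o\in E$ and a large number $\Lambda$. Install $\Lambda p(A)o$.
> 2. Query an orthonormal basis of $E$. Compute the orthogonal projection $\hat v$ of the state onto $\bar v+E$, and set $\hat p=\langle\hat v,o\rangle/\Lambda$.
> 3. Install $\big(p(A)^2/\hat p^2-2p(A)/\hat p\big)(\hat v-v^*)$.

The large displacement in Step 1 lets the same exam reveal both the state and, up to $O(1/\Lambda)$, the scalar $p(A)$. Step 3 has to undo a displacement of order $\Lambda$, so it is designed to have relative error $O(1/\Lambda^2)$.

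## 5 Theoretical Results

**Definition.** A learner is **finitely teachable** (FT) with $Q$ queries and $T$ samples if, for every $\epsilon>0$, some teacher with at most $Q$ queries and $T$ teaching samples ends with $\|v-v^*\|\le\epsilon$ for all admissible $A$ and $v^0$.

The table summarizes our results. All proofs are in the appendix.

| Loss | Regime | Queries | Teaching samples |
|---|---|---|---|
| Square | $\alpha R^2<1$ | exactly $\max(k,1)$ | $O(d^{14})$ |
| Square | $R=\infty$ | at most $3$ | $\mathrm{poly}(d)$ |
| Square | $\epsilon=0$, bounded labels | at most $k+2d-1$ | fewer than $3d^2$ |
| Hinge, absolute | any $R$ | $\Theta(d^2)$ | independent of $\epsilon$ |

### 5.1 The Optimal Number of Queries

**Theorem 1.** *For every $R>0$, the LSR learner is FT with one exam of $\max(k,1)$ queries and $O(d^{14})$ samples. If $k=0$ or $\alpha R^2<1$, it is not FT with fewer queries, for any number of samples.*

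The sample bound does not depend on $\epsilon$, $\kappa$, $B$ or $R$. The condition $\alpha R^2<1$ holds whenever the learning rate is small enough that no single step can fit a sample. For $k\ge1$ the lower bound holds even when $A=\alpha I$ is known. In that case an unknown feature map costs no additional queries.

Long samples can also erase the initialization, so that the teacher need not measure it.

**Theorem 2.** *If $R=\infty$, then for every $k$ the LSR learner is FT with three queries and $\mathrm{poly}(d)$ samples.*

### 5.2 Exact Teaching and Bounded Labels

The labels in Algorithm 1 diverge as $\epsilon\to0$. Some divergence is necessary.

**Theorem 3.** *Consider the LSR learner with $k=0$. No teacher with one query and boundedly many samples achieves $\epsilon=0$. Moreover, one-query teachers with a fixed number of samples and $\epsilon\to0$ cannot keep their samples $(x,y)$ in a bounded set.*

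A linear number of queries removes both limitations, still without identifying $A$.

**Theorem 4.** *For every $R>0$, some teacher brings every admissible LSR learner exactly to $v^*$ with at most $k+2d-1$ queries and $d(3d-1)$ samples. Its labels are bounded uniformly over these learners.*

### 5.3 The Role of the Loss

**Theorem 5.** *Suppose a learner is FT with $Q$ queries and $T$ samples. For the square loss, $Q+T>d^2/6$. For the hinge and absolute losses, $Q>d^2/6$, and $k+d(d+1)/2$ queries suffice.*

Thus, for $k=d$ and $\alpha R^2<1$, both counts in Theorem 4 are optimal up to constants. The query bounds of Liu et al. (2018) depend on the feedback but not on the loss. For finite teachability, with identical feedback and a known initialization, the loss makes the difference between $1$ and $\Theta(d^2)$.

## 6 Discussions and Extensions

**The single answer need not carry many bits.** Let $k=0$ and $b=v^*-\bar v$. A simpler teacher installs $p(A)b$, obtains an estimate $\hat p$ from one query, and installs $(1/\hat p-1)p(A)b$. The final state is arbitrarily close to $\bar v+(p(A)/\hat p)b$, so relative accuracy $O(\epsilon/\|b\|)$ in $\hat p$ is enough. The function $p$ constructed below varies over $\mathcal S$ by a factor $\kappa^{O(d^3)}$. Hence, for $\epsilon<\|b\|$, the answer may be rounded to
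$$\log_2(\|b\|/\epsilon)+O(\log d+\log\log(\kappa+2))$$
bits.

**Precision.** Theorems 1 and 2 concern information, and are not practical training methods. The learner must compute exactly, and its intermediate states are extremely large. Theorem 4 has bounded labels, but we make no claim about its numerical conditioning.

## 7 Conclusions and Open Problems

A least-squares learner can be made to invert its own feature map up to one scalar. The teacher has to measure only that scalar and, when samples are short, the unknown part of the initialization.

**Exact teaching from a known initialization.** Theorems 3 and 4 place the optimal number of queries between $2$ and $2d-1$. We do not know its order.

**The length of the curriculum.** We have not optimized the exponent $14$. By Theorem 5 it cannot be reduced below $2$.

**Logistic learners.** Neither the polynomial construction nor the argument for piecewise linear losses determines their query complexity.

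# Appendix A: Details of the Proofs

Sections A.1–A.4 prove the Key Proposition and assume only $d\ge3$. A *constant* is a quantity that does not depend on $A$.

## A.1 Short Samples Simulate Arbitrary Rank-One Steps

Cost is subadditive, by concatenating curricula. A bound on cost is preserved under constant multiples, by scaling labels, and under uniform limits.

A *word* of length $L\ge1$ is a function
$$f(A)=(I+h_Lx_Lx_L^\top A)\cdots(I+h_1x_1x_1^\top A)\,z$$
with constant vectors $x_i,z$ and constant real weights $h_i$ of any size and sign. Let $\mathcal W(m,L)$ be the uniform closure of the set of sums of $m$ words of length $L$. Shorter words are padded with zero weights.

**Lemma 6.** *If $f\in\mathcal W(m,L)$, then $Af(A)$ has cost at most $m(L+1)(2L+1)$.*

*Proof.* It suffices to treat one word. Replace each $h_i$ by $h_i(\sigma)=-\sigma+(1+h_i)\sigma^2$, and call the resulting word $f_\sigma$. It is a polynomial in $\sigma$ of degree at most $2L$, and $f_1=f$. For small $\sigma>0$ all its weights are negative.

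Consider the block consisting of the sample $(\sqrt\sigma z,\gamma/\sqrt\sigma)$ followed by the samples $(\sqrt{-h_i(\sigma)}\,x_i,0)$ for $i=1,\dots,L$. Since $(I+hAxx^\top)A=A(I+hxx^\top A)$, this block acts as
$$v\mapsto M_\sigma v+\gamma Af_\sigma ,$$
where $M_\sigma=I+O(\sigma)$ does not depend on $\gamma$.

Take a small $\sigma_0$ and put $\sigma_{j+1}=\sigma_j^{2L+1}$. Lagrange interpolation gives $f_1=\sum_{j=0}^{2L}\gamma_jf_{\sigma_j}$, where
$$|\gamma_j|=\prod_{l\ne j}\frac{1-\sigma_l}{|\sigma_j-\sigma_l|}\le(2/\sigma_j)^{2L}.$$
Run the blocks $(\sigma_j,\gamma_j)$ in the order $j=0,\dots,2L$. The later blocks multiply the contribution of block $j$ by $I+O(\sigma_{j+1})$, which changes it by $O(\sigma_{j+1}|\gamma_j|)=O(\sigma_j)$. The total action is therefore $v\mapsto(I+O(\sigma_0))v+Af+O(\sigma_0)$. Let $\sigma_0\to0$. ∎

**Lemma 7.** *If $f\in\mathcal W(m,L)$, then $A_{ij}f\in\mathcal W(7m,L+1)$.*

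*Proof.* By the symmetry of $A$,
$$2A_{ij}z=(ze_i^\top+e_iz^\top)Ae_j+(ze_j^\top+e_jz^\top)Ae_i-(e_ie_j^\top+e_je_i^\top)Az .$$
Each bracket is a difference of two matrices of the form $xx^\top$, and $xx^\top Az'=(I+xx^\top A)z'-z'$. So $A_{ij}z$ is a sum of six words of length one and a constant vector. Substitute this for the initial vector of each word and pass to the limit. ∎

## A.2 A Register Machine

We now allow weights that depend on $A$ through two scalars, $a$ and $c$. Lemma 10 removes this dependence.

**One scalar register.** Let $a=A_{11}$, and let $Y_1$ have columns $e_i-(A_{1i}/a)e_1$ for $i=2,\dots,d$. Write $u\in\mathbb R^d$ as $u=se_1+Y_1z$, so that $z=(u_2,\dots,u_d)$. With $C=Y_1^\top AY_1/a$,
$$u^\top Au'/a=ss'+z^\top Cz' .$$
Define three linear maps of $u$:
$$\mathsf{Scale}(\lambda):s\leftarrow\lambda s,\qquad \mathsf{Write}(\xi):z\leftarrow z+s\xi,\qquad \mathsf{Read}(\xi):s\leftarrow s+\xi^\top Cz .$$

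**Lemma 8.** *For constant $\lambda$ and $\xi$, each of these maps is a limit of products of at most three factors $I+hxx^\top A/a$, with $x$ and $h<0$ constant.*

*Proof.* The factor with $x=e_1$ is $\mathsf{Scale}(1+h)$. This gives every $\lambda<1$, and two negative scalings give the remaining values.

Now take $x=(1/\delta,\xi)$ and $h=-\delta^3$. The register coordinates of $x$ are $(\mu,\xi)$, with $\mu=1/\delta+O(1)$. Apply $\mathsf{Scale}(\lambda)$, then this factor, then $\mathsf{Scale}(1/\lambda)$. The result is
$$s'=s+h\mu^2s+\frac{h\mu}{\lambda}\xi^\top Cz,\qquad z'=z+h\lambda\mu\,s\xi+h\xi\xi^\top Cz .$$
As $\delta\to0$, this tends to $\mathsf{Write}(\xi)$ if $\lambda=-\delta^{-2}$, and to $\mathsf{Read}(\xi)$ if $\lambda=-\delta^2$. In both cases each scaling is negative, so it is a single factor. ∎

**Two scalar registers.** Put $n=d-2$, $\bar e=e_2-(A_{12}/a)e_1$ and $c=\bar e^\top A\bar e/a$. Let the columns of $Y$ be the $A$-orthogonal projections of $e_3,\dots,e_d$ onto the $A$-orthogonal complement of $\operatorname{span}(e_1,e_2)$. Write
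$$u=se_1+t\bar e+Y\omega,\qquad D=Y^\top AY/(ac).$$
Then $\omega=(u_3,\dots,u_d)$ and $z^\top Cz'=c(tt'+\omega^\top D\omega')$. The first two rows of $AY$ vanish and the others form $acD$. Hence
$$AYD^{-1}e_j=ac\,e_{j+2}\qquad(1\le j\le n).\tag{1}$$
Schur complements of matrices with spectrum in $[\alpha,\beta]$ also have spectrum in $[\alpha,\beta]$. So $c$ and the eigenvalues of $D$ lie in $[1/\kappa,\kappa]$.

A *program* is a list of the following instructions, with constant parameters.

- **(I1)** Apply any $2\times2$ matrix to $(s,t)$.
- **(I2)** $\omega\leftarrow\omega+s\zeta$.
- **(I3)** $s\leftarrow s+\zeta^\top D\omega$.
- **(I4)** $\omega\leftarrow0$.

Its *output* is the vector $u$ obtained from the initial registers $(s,t,\omega)=(0,1,0)$.

**Lemma 9.** *Each of (I1)–(I3) is a limit of products of $O(1)$ maps $\mathsf{Scale}(\lambda)$, $\mathsf{Write}(\xi)$ and $\mathsf{Read}(\xi/c)$, with $\lambda,\xi$ constant. Instruction (I4) is a limit of constant multiples of such products.*

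*Proof.* For $\xi=(\lambda,0,\dots,0)$, the map $\mathsf{Write}(\xi)$ adds $\lambda s$ to $t$, and $\mathsf{Read}(\xi/c)$ adds $\lambda t$ to $s$. Together with $\mathsf{Scale}$, these elementary operations give every $2\times2$ matrix in $O(1)$ steps. This proves the claim for (I1).

The vector $\xi=(0,\zeta)$ has $(t,\omega)$-coordinates $(\nu,\zeta)$, where $\nu$ is bounded on $\mathcal S$. Thus $\mathsf{Write}(\xi)$ performs (I2) and also adds $\nu s$ to $t$. Multiplying $t$ by $1/\delta$ before it and by $\delta$ after it reduces the extra term to $\delta\nu s$. Likewise, $\mathsf{Read}(\xi/c)$ performs (I3) and also adds $\nu t$ to $s$, and the opposite scalings reduce this to $\delta\nu t$. Let $\delta\to0$.

Finally, (I4) is the limit of $\delta$ times the instruction $(s,t)\leftarrow(s,t)/\delta$. ∎

**Lemma 10.** *There is an absolute integer $K$ with the following property. If $F$ is the output of a program with $L\ge1$ instructions, and $j\ge KL$ and $i\ge Kj$ are integers, then*
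$$a^ic^jF\in\mathcal W\big((i+1)(j+1),\,2i\big).$$

*Proof.* The class $\mathcal W(\cdot,\cdot)$ is closed under limits and constant multiples. By Lemma 9 we may therefore replace the program by a product of at most $j$ maps $\mathsf{Scale}(\lambda)$, $\mathsf{Write}(\xi)$ and $\mathsf{Read}(\xi/c)$.

Replace $1/c$ in these reads by a variable $\theta$. The output $F_\theta$ is a polynomial in $\theta$ of degree at most $j$. Interpolation at $0,\dots,j$ gives
$$c^jF_{1/c}=\sum_{m=0}^j\Big(\prod_{l\ne m}\frac{1-lc}{m-l}\Big)F_m .$$
By linearity, each factor $1-lc$ can be applied to the initial vector. With $\xi_0=(1,0,\dots,0)$, the sequence $\mathsf{Read}(-l\xi_0)$, $\mathsf{Write}(\xi_0)$, $\mathsf{Scale}(0)$ takes $(0,t,0)$ to $(0,(1-lc)t,0)$. Also, $\mathsf{Write}(\xi_0)$ followed by $\mathsf{Scale}(0)$ takes $e_1$ to $(0,1,0)$.

Each of the $j+1$ summands is thus a constant multiple of a product of $O(j)$ maps with *constant* parameters, applied to $e_1$. By Lemma 8 it is a limit of constant multiples of vectors $P(1/a)e_1$, where $P(\theta)$ is a product of at most $i$ factors $I+\theta hxx^\top A$.

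Interpolate again, using $(I-le_1e_1^\top A)e_1=(1-la)e_1$:
$$a^iP(1/a)e_1=\sum_{m=0}^iP(m)\Big(\prod_{l\ne m}\frac{I-le_1e_1^\top A}{m-l}\Big)e_1 .$$
The right side is a sum of $i+1$ words of length at most $2i$. ∎

## A.3 Computing the Determinant and the Adjugate

**Lemma 11.** *Let $r\in\{1,2\}$. Each of*
$$(\det D)^re_1,\qquad(\det D)^r\bar e,\qquad(\det D)^rYD^{-1}e_j\quad(1\le j\le n)$$
*is a limit of constant linear combinations of $O(d)$ outputs of programs with $O(d^3)$ instructions.*

*Proof.* We use $s$ as scratch space. The step $\omega_i\leftarrow\omega_i+(D\omega)_i$ takes $O(1)$ instructions and preserves $t$. Let $D_{\rm low}$ be the strictly lower triangular part of $D$. If steps $1,\dots,n$ are run in order, their increments form the vector $N\omega$, where
$$N=(I-D_{\rm low})^{-1}D .$$
Let $S_j$ be the map given by steps $1,\dots,j-1$, and let $P_{j-1}$ project onto the first $j-1$ coordinates. Then
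$$S_j=I+P_{j-1}N,\qquad (DS_j\omega)_j=(N\omega)_j .$$

Let $\chi_j(\tau)$ be the $j$-th leading principal minor of $I-\tau N$, with $\chi_0=1$. Consider the formal power series
$$\phi_j=(I-\tau P_{j-1}N)^{-1}e_j=\sum_{m\ge0}\tau^m(S_j-I)^me_j .$$
It is supported on the first $j$ coordinates, its $j$-th coordinate is $1$, and the first $j-1$ coordinates of $(I-\tau N)\phi_j$ vanish. Cramer's rule in the leading $j\times j$ block gives
$$1-\tau(N\phi_j)_j=\chi_j/\chi_{j-1}.\tag{2}$$

For a real constant $\tau$, *stage $j$* is the following program.

1. Clear $\omega$. Then set $\omega=t\sum_{m\le2n}\tau^m(S_j-I)^me_j$ by Horner's rule, using $2n+1$ updates of the form $\omega\leftarrow S_j\omega+\gamma te_j$.
2. Apply $S_j$, and then set $t\leftarrow t-\tau(D\omega)_j$.

A stage has $O(d^2)$ instructions, and all register contents are polynomials in $\tau$. By (2), stage $j$ multiplies $t$ by $\chi_j/\chi_{j-1}$ modulo $\tau^{2n+1}$.

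Run $r$ rounds of stages $1,\dots,n$. Then $t\equiv\chi_n^r$, whose coefficient of $\tau^{rn}$ is $\pm(\det N)^r=\pm(\det D)^r$. Clearing the other registers, after moving $t$ to $s$ if desired, gives the first two vectors as coefficients of outputs, up to sign.

For the third, stop after part 1 of the very last stage and clear $s$ and $t$. By (2) with $j=n$,
$$\omega\equiv\chi_n^{r-1}\chi_{n-1}\phi_n=\chi_n^{r-1}\operatorname{adj}(I-\tau N)e_n .$$
The coefficient of $\tau^{rn-1}$ is $\pm(\det N)^rN^{-1}e_n$. Since $D_{\rm low}e_n=0$, this equals $\pm(\det D)^rD^{-1}e_n$. Reordering the coordinates of $\omega$ replaces $e_n$ by any $e_j$.

Finally, the coefficient of $\tau^m$ in a polynomial $F(\tau)$ is
$$\lim_{\delta\to0}\frac1{m!\,\delta^m}\sum_{l=0}^m(-1)^{m-l}\binom ml F(l\delta),$$
and here $m\le2n$. The limit is uniform because the coefficients are continuous on $\mathcal S$. ∎

## A.4 Proof of the Key Proposition

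Let $L=O(d^3)$ bound the program lengths in Lemma 11. Put $j_0=KL+2$ and $i_0=Kj_0+4$, and define
$$p=a^{i_0}c^{j_0}\det D>0 .$$
Fix $r\in\{1,2\}$. Put $\Delta=a^2c=A_{11}A_{22}-A_{12}^2$ and
$$g=\frac{p^r}{a\Delta}=a^{ri_0-3}c^{rj_0-1}(\det D)^r .$$
By Lemmas 10 and 11 and identity (1), the functions $ge_1$, $g\bar e$ and $gA^{-1}e_l$ for $l\ge3$ all lie in $\mathcal W(O(d^7),O(d^3))$.

To reach the two remaining directions, expand $aA\bar e$ and $Ae_1$ in the standard basis and multiply by $A^{-1}$. This gives
$$\Delta gA^{-1}e_2=ag\bar e-\sum_{l\ge3}(aA_{l2}-A_{l1}A_{12})\,gA^{-1}e_l,$$
$$a\Delta gA^{-1}e_1=\Delta ge_1-\sum_{l\ge2}A_{l1}\,\Delta gA^{-1}e_l .$$
Hence $p^rA^{-1}b=a\Delta gA^{-1}b$ is a constant linear combination of $O(d)$ terms. Each term is one of the functions above times a bounded number of entries of $A$. By Lemma 7,
$$p^rA^{-1}b\in\mathcal W(O(d^8),O(d^3)).$$
By Lemma 6, $p^rb$ has cost $O(d^{14})$. ∎

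## A.5 Proof of Theorem 1

**Upper bound.** Run both installations in Algorithm 1 with error at most $\rho\le1$. This is possible because the teacher knows a bound on the state before each of them. The implied constants below do not depend on $\Lambda$, $\rho$, $A$ or $v^0$.

After Step 1, the state $v$ is within $\rho$ of $v^0+\Lambda p(A)o$, which lies in $\bar v+E$. Therefore
$$\|v-\hat v\|\le\rho,\qquad \hat p=p(A)+O(1/\Lambda),\qquad\|\hat v-v^*\|=O(\Lambda).$$
The function $p$ is bounded away from zero on $\mathcal S$. So for large $\Lambda$ the final error is at most
$$\big(1-p(A)/\hat p\big)^2\|\hat v-v^*\|+2\rho=O(1/\Lambda)+2\rho .$$
Choose $\Lambda$ large and $\rho$ small. The number of samples remains $O(d^{14})$.

**Lower bound for $k=0$.** A teacher without queries uses a single curriculum, of length at most $T$. For $A=\lambda I$, the final value of $\langle v-v^*,\bar v-v^*\rangle$ is a polynomial in $\lambda$ of degree at most $T$. It equals $\|\bar v-v^*\|^2$ at $\lambda=0$. By the extremal property of Chebyshev polynomials, some $\lambda\in[\alpha,\beta]$ has
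$$\|v-v^*\|\ge\|\bar v-v^*\|\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T .$$

**Lower bound for $k\ge1$.** Take $A=\alpha I$, and record the samples and queries used when $v^0=\bar v$. For this fixed list, each answer is affine in $v^0$. If there are fewer than $k$ queries, some unit vector $e\in E$ affects none of the answers. The initial states $\bar v\pm Be$ then produce the same transcript.

Each matrix $I-\alpha xx^\top$ has smallest singular value at least $1-\alpha R^2$. So one of the two final errors is at least $B(1-\alpha R^2)^T>0$. ∎

## A.6 Proof of Theorem 2

Apply the Key Proposition in dimension $n=d-2\ge3$, with spectral bounds $1/\kappa$ and $\kappa$. Let $\pi$ be the value of its function $p$ at $D$.

**A learner inside the machine.** Consider the instructions
$$s\leftarrow yt,\qquad s\leftarrow s-\zeta^\top D\omega,\qquad\omega\leftarrow\omega+s\zeta,\qquad s\leftarrow0 .$$
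They update $D\omega$ exactly as the sample $(\zeta,yt)$ updates an LSR learner with matrix $D$. Consequently the map
$$J_j:\quad D\omega\leftarrow D\omega+t\pi e_j,\qquad s\leftarrow0$$
is a limit of programs with $O(d^{14})$ instructions of types (I1)–(I3).

**Three measurements.** The following functions have polynomial cost.

- $Ae_1$, whose first coordinate is $a$.
- $A(A_{11}e_2-A_{12}e_1)$, whose second coordinate is $a^2c$. This uses Lemmas 6 and 7.
- $a^{i+1}c^{j+1}\pi e_3$, for suitable known $i,j=\mathrm{poly}(d)$. This uses (1) and Lemmas 6 and 10, applied to the programs approximating $J_1$ followed by $t\leftarrow0$.

For each such function $g$, install $\Lambda g$, query the indicated coordinate, and install $-\Lambda g$. Each installation is done with error at most $1$. Dividing the answer by $\Lambda$ gives that coordinate of $g$ up to $O(1/\Lambda)$.

Three queries therefore determine $\Theta(A)=(a,c,\pi)$ to any prescribed accuracy. Afterwards $\|v-v^*\|\le B':=\|\bar v-v^*\|+B+6$.

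**Erasing the error.** From now on use the labels $y=\langle v^*,x\rangle$. A sample then multiplies $u=A^{-1}(v-v^*)$ by $I-xx^\top A$. Since $R=\infty$, every negative weight is available.

Fix $\Theta_0\in\Theta(\mathcal S)$. On the compact set $\Theta^{-1}(\Theta_0)$ the numbers $a,c,\pi$ are constants. By Lemmas 8 and 9, each of (I1)–(I3) is there a limit of curricula with $O(1)$ samples.

For $j=1,\dots,n$, set $t\leftarrow-(D\omega)_j/\pi$ and apply $J_j$. This zeroes the $j$-th coordinate of $D\omega$ and preserves the others. Finally set $s=t=0$. The composite is the zero map. Hence some curriculum of polynomial length multiplies $v-v^*$ by a matrix of norm less than $\epsilon/B'$, for every $A\in\Theta^{-1}(\Theta_0)$.

By continuity and compactness, the same curriculum works whenever $\Theta(A)$ lies in some neighborhood of $\Theta_0$. These neighborhoods cover the compact set $\Theta(\mathcal S)$, and the cover does not depend on $\Lambda$. Measuring $\Theta(A)$ to within a third of a Lebesgue number of the cover lets the teacher select a curriculum that works. ∎

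## A.7 Proof of Theorem 3

Put $b=v^*-\bar v\ne0$. The final error of a curriculum has the form $e(A)=Au(A)-b$ with $u$ polynomial. We regard $e$ as a function on complex symmetric matrices.

**Claim.** *The coordinates of $e$ have no common nonconstant factor.*

Delete all samples with $x=0$, and then the initial samples that leave $\bar v$ unchanged. If none remain, then $e=-b$ and the claim holds. Otherwise let $x_1,\dots,x_T$ be the remaining inputs. The top-degree part of $\langle x_T,e(A)\rangle$ is a nonzero multiple of
$$(x_T^\top Ax_T)\prod_{i<T}x_{i+1}^\top Ax_i .$$
So the top-degree part $h_{\rm top}$ of a common nonconstant factor $h$ would be a product of linear forms.

Suppose $b\notin\operatorname{range}A$. Then $e(\lambda A)\ne0$, and hence $h(\lambda A)\ne0$, for every $\lambda\in\mathbb C$. Thus $h(\lambda A)$ is constant in $\lambda$, and $h_{\rm top}(A)=0$. This applies to every singular $A$ with $\operatorname{adj}(A)b\ne0$. These matrices are Zariski dense in the irreducible hypersurface $\det A=0$, which lies in no finite union of hyperplanes. This contradiction proves the claim.

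Now suppose that one-query teachers with $T$ bounded samples achieve $\epsilon\to0$. Each teacher's answer is a polynomial $f_\epsilon(A)$ of degree at most $T$, and its curriculum is constant on the level sets of $f_\epsilon$. If $f_\epsilon$ is constant, replace it by $A_{11}$. After removing constant terms and normalizing coefficients, a subsequence of the $f_\epsilon$ converges to a nonconstant polynomial $f$.

Choose an interior point $A_0$ of $\mathcal S$ with $\nabla f(A_0)\ne0$. Along a further subsequence, the curricula given to $A_0$ converge. By the implicit function theorem, each $A$ near $A_0$ with $f(A)=f(A_0)$ is a limit of points $A_\epsilon$ with $f_\epsilon(A_\epsilon)=f_\epsilon(A_0)$.

The limiting curriculum therefore has $e=0$ on a smooth patch of $\{f=f(A_0)\}$. The Zariski closure of that patch is a hypersurface, which contradicts the claim. For an exact teacher, apply the same argument to the constant sequence of teachers. ∎

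## A.8 Proof of Theorem 4

Use $k$ queries to find $v^0$, and put $b=v^*-v^0$. Assume $b\neq0$. A *sweep with gain $\lambda$* presents $x_i=\delta^{i/2}e_i$ with label $\langle x_i,v^0+\lambda b\rangle$, for $i=1,\dots,d$. Let $H=\operatorname{diag}(\delta,\dots,\delta^d)$. The sweep changes the error $e=v^*-v$ to
$$We+(1-\lambda)(I-W)b,\qquad W=I-A(H^{-1}+A_{\rm low})^{-1}.\tag{3}$$
In particular, $I-W$ is invertible. Let $q_i=(3\kappa)^{-i}$.

**Claim.** *For small $\delta$ and all $A\in\mathcal S$, no complex eigenvector of $W$ is annihilated by $q^\top$.*

Otherwise there is a sequence $\delta\to0$, with matrices $A$, unit vectors $u$ and eigenvalues $\mu=O(\delta)$ of $I-W$, such that
$$Au=\mu(H^{-1}+A_{\rm low})u,\qquad q^\top Au=0 .$$
Pass to a subsequence on which $A$ and $u$ converge, and let $i$ be the last nonzero coordinate of the limit of $u$. Row $i$ shows that $\mu\delta^{-i}$ is bounded. The earlier rows then give $(Au)_l=0$ in the limit for $l<i$.

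In the limit, therefore, $\alpha\le\bar u^\top Au=\bar u_i(Au)_i$. So $|(Au)_i|\ge\alpha$, and
$$|q^\top Au|\ge\alpha q_i-\beta\sum_{l>i}q_l>0 .$$
This contradiction proves the claim. Fix such a $\delta\le\min(1,R^2)$.

Run $2d-1$ sweeps with gain $1$, querying $q$ after each. The teacher now knows $q^\top W^jb$ for $0\le j<2d$. By the Cayley–Hamilton theorem, this sequence has a monic minimal recurrence polynomial $m$ that divides the characteristic polynomial of $W$. The first $2d$ terms determine $m$ (Massey, 1969).

The subspace $\{z:q^\top W^jz=0\text{ for all }j\}$ is $W$-invariant, so it is zero by the claim. It contains $m(W)b$, and hence $m(W)b=0$. Also $m(1)\ne0$.

By (3), a further $\deg m$ sweeps produce the error $g(W)b$, where
$$g(z)=z^{2d-1+\deg m}+(1-z)\psi(z).$$
The coefficients of $\psi$ are the numbers $1-\lambda$ for these sweeps, so $\psi$ is an arbitrary polynomial of degree less than $\deg m$. Since $1-z$ is invertible modulo $m$, the teacher can choose $\psi$ so that $m$ divides $g$. The final error is then zero.

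The roots of $m$ are bounded, and bounded away from $1$, uniformly on $\mathcal S$. So the gains and labels are uniformly bounded. ∎

## A.9 Proof of Theorem 5

**Upper bound.** For either piecewise linear loss, a sufficiently short $x$ with a suitable label adds exactly $Ax$ to the state. Learn $v^0$ with $k$ queries. For each $i$, present a short multiple of $e_i$ and query coordinates $i,\dots,d$. By symmetry this determines $A$ and the current state. A bounded number of short steps then reaches $v^*$.

**A dimension count.** Put $m=\lceil d/3\rceil$ and $u\odot q=(uq^\top+qu^\top)/2$. Let $\mathcal L$ be a subspace of the symmetric matrices, with the Frobenius inner product. Call $u\ne0$ *heavy* for $\mathcal L$ if the map $X\mapsto Xu$ has rank less than $m$ on $\mathcal L^\perp$. Equivalently,
$$\dim\big(\mathcal L\cap(u\odot\mathbb R^d)\big)\ge d-m+1 .$$
For independent $u_1,\dots,u_m$, the space $u_i\odot\mathbb R^d$ meets $\sum_{l<i}u_l\odot\mathbb R^d$ in dimension $i-1$. If all of them are heavy, then
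$$\dim\mathcal L\ge m(d-m+1)-\tbinom m2>d^2/6 .$$
So if $\dim\mathcal L\le d^2/6$, the heavy vectors span fewer than $m$ dimensions.

**The adversary.** Suppose the claimed lower bound fails. Fix $v^0\ne v^*$ and put $b=v^*-v^0$. Let $\sigma(\mathcal L,A)$ be the $m$-th singular value of $X\mapsto XA^{-1}b$ on $\mathcal L^\perp$. It is jointly continuous for fixed $\dim\mathcal L$, and uniformly Lipschitz in $A$.

We maintain a disc
$$\{A_0+X:X\in\mathcal L^\perp,\ \|X\|_F\le\rho\}\subset\mathcal S$$
on which the transcript is constant, the state is $v^0+Au$ for a common $u$, and $\sigma(\mathcal L,\cdot)\ge\tau$. The positive numbers $\rho$ and $\tau$ will be bounded below in terms of $d,\alpha,\beta,b$ and the number of steps only. Initially $\mathcal L=0$ and $A_0=\frac{\alpha+\beta}2I$.

*A query $q$* reveals $\langle A,u\odot q\rangle$. Put $\mathcal L'=\mathcal L+\mathbb R(u\odot q)$. On the disc, the differential of $A\mapsto A^{-1}b$ at $A_0$ has rank at least $m$. So the image of the concentric disc of radius $\rho/2$ spans at least $m$ dimensions, and contains a vector that is not heavy for $\mathcal L'$.

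The maximum of $\sigma(\mathcal L',\cdot)$ on that smaller disc is therefore positive. For fixed dimensions, this maximum is continuous on the compact set of triples $(A_0,\mathcal L,\mathcal L')$ with $\mathcal L\subseteq\mathcal L'$, with $\sigma(\mathcal L,A_0)\ge\tau$, and with the disc inside $\mathcal S$. Hence it has a uniform positive lower bound. Recenter at a maximizer, replace $\mathcal L$ by $\mathcal L'$, and shrink the radius using the Lipschitz bound.

*A square-loss sample* $(x,y)$ is first treated as the query $x$. Its residual is then constant on the disc, so the updated $u$ is again common.

*A hinge-loss or absolute-loss sample* changes $u$ according to the sign of one affine function of $A$. That sign is constant on some subdisc of radius $\rho/3$. Pass to this subdisc, leaving $\mathcal L$ unchanged.

By our assumption, $\dim\mathcal L\le d^2/6$ throughout. At the end, choose a unit $X\in\mathcal L^\perp$ with $\|XA_0^{-1}b\|\ge\tau$. Accuracy $\epsilon$ at both $A_0$ and $A_0+\rho X$ gives $\|u-A_0^{-1}b\|\le\epsilon/\alpha$ and $\rho\|Xu\|\le2\epsilon$. Therefore
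$$\tau\le(2/\rho+1/\alpha)\,\epsilon ,$$
which is false for small $\epsilon$. ∎
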